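\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{question}[cor]{Question}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqd}{\stackrel{(d)}{=}}

\title{Which directed polymers are zero temperature models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comets observed, and Corwin recorded, that last passage percolation (LPP) with Gumbel edge weights has the law of the free energy of the log-gamma polymer with shape $\gamma=1$. We determine how far this identity extends among planar models, started from a fixed point, in which the weights on the edges entering a site are i.i.d.\ from site to site. We give a necessary and sufficient condition for a polymer to be an LPP model in law. More generally, we find the least mean number of options per site in a min--max game whose values have the law of the free energies. The optimal paths of such a game have the annealed polymer law. A polymer with vertex weights $w$ is a game with finitely many options if and only if $1/w$ has a lower semicontinuous density. The log-gamma and inverse-beta polymers are LPP models if and only if $\gamma\le 1$, and are games with boundedly many options for every $\gamma$. The beta and strict-weak polymers are never games with finitely many options. One of the new identities matches LPP with independent exponential horizontal and logistic vertical weights to an inverse-beta polymer, and gives its limit shape.
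\end{abstract}

\section{Main results}

Let $\xi_1,\xi_2,\xi_3$ be independent and uniform on $(0,1)$, and let $z_1,z_2>0$. Then
\begin{equation}\label{eq:first}
\max\Big(\frac{z_1}{\xi_1},\,z_2\,\frac{1-\xi_2}{\xi_2}\Big)\eqd \frac{z_1}{\xi_3}+z_2\,\frac{1-\xi_3}{\xi_3},
\end{equation}
since both sides have distribution function $(r-z_1)_+/(r+z_2)$ for $r>0$. Also, for each integer $k\ge1$,
\begin{equation}\label{eq:second}
\max_{1\le i\le k}\min\Big(\frac{i-\xi_1}{z_1},\,\frac{k-i+\xi_1}{z_2}\Big)\eqd\frac{k-\xi_3}{z_1+z_2},
\end{equation}
since the left side exceeds $r>0$ exactly when some point $i-\xi_1$ falls in $(rz_1,k-rz_2)$. In both identities, finitely many comparisons reproduce the law of a sum.

Comets used an identity of this kind for exponential variables to match last passage percolation (LPP) with Gumbel edge weights to the log-gamma polymer of shape $\gamma=1$. This is Theorem 1 of Corwin's note \cite{Cor}, which ends by asking whether there are similar matchings for $\gamma\neq1$ or for the other solvable polymers. We answer both questions by way of a criterion that applies to every polymer of the form \eqref{eq:Z} below. Identity \eqref{eq:first} will give a new solvable LPP model. Identity \eqref{eq:second} will give a zero temperature form of many polymers that are not LPP models.

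We begin with the zero temperature models. A \emph{menu} is a random list of \emph{options} $(U^1,V^1),\dots,(U^K,V^K)\in\R^2$, whose length $K\geq 1$ is random and almost surely finite. It defines the function
\[
\Phi(a,b)=\min_{1\le i\le K}\max\big(a+U^i,\,b+V^i\big).
\]
Place i.i.d.\ menus at the sites of $\Z_{\ge1}^2$. Set $T_{1,1}=0$ and $T_{m,0}=T_{0,n}=-\infty$, and at all other sites let
\begin{equation}\label{eq:T}
T_{m,n}=\Phi_{m,n}(T_{m-1,n},T_{m,n-1}).
\end{equation}
We call this model a \emph{game}, for the following reason. A token travels from $(m,n)$ to $(1,1)$ inside the quadrant, and two players see all the menus. At each site the minimizer selects an option $i$. The maximizer then moves the token left and collects $U^i$, or moves it down and collects $V^i$. The value of this game is $T_{m,n}$. When $K=1$ the minimizer has no choice, and $T_{m,n}$ is the largest total edge weight of an up-right path from $(1,1)$ to $(m,n)$. By an \emph{LPP model} we mean a game with $K=1$. The weights $U,V$ of the two edges entering a site are allowed to be dependent.

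A \emph{polymer} is specified by i.i.d.\ pairs $(u_{m,n},v_{m,n})$ with the law of some $(u,v)\in(0,\infty)^2$. Its partition functions are given by $Z_{1,1}=1$, $Z_{m,0}=Z_{0,n}=0$ and, at all other sites,
\begin{equation}\label{eq:Z}
Z_{m,n}=u_{m,n}Z_{m-1,n}+v_{m,n}Z_{m,n-1}.
\end{equation}
The case $u=v=w$ is the polymer with \emph{vertex weights} $w$. We say that a game \emph{represents} the polymer if
\[
\big(T_{m,n}\big)_{m,n\ge1}\eqd\big(\log Z_{m,n}\big)_{m,n\ge1}.
\]
The convention in \cite{Cor} includes a weight at $(1,1)$, which just adds an independent variable to both fields.

Both models also come with paths, which we record by an arrow at each site with $m,n\ge2$. The value $1$ means left and $0$ means down; on the boundary the direction is forced. For the game, let $\alpha_{m,n}$ be the right derivative of $\Phi_{m,n}$ in its first argument at $(a,b)=(T_{m-1,n},T_{m,n-1})$. It equals $1$ if $a+U^i\ge b+V^i$ for every minimizing $i$, and $0$ otherwise. Following these arrows gives an optimal play, which is a geodesic when $K=1$. For the polymer, let the $\alpha'_{m,n}$ be conditionally independent given the weights, and Bernoulli with parameters $u_{m,n}Z_{m-1,n}/Z_{m,n}$. Following these arrows from $(m,n)$ gives a sample from the point-to-point polymer measure.

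The criterion compares a function attached to the polymer with a random staircase attached to the menu. For $s,t\geq 0$ let
\[
H(s,t)=\PP(su+tv<1),\qquad D=\bigcup_{i=1}^K\,[0,S^i)\times[0,R^i),\qquad (S^i,R^i)=\big(e^{-U^i},e^{-V^i}\big).
\]
We call the points $(S^i,R^i)$ \emph{corners}. The function $H$ is nonincreasing and right-continuous, and $H(0,0)=1$. It tends to $0$ when either argument tends to $\infty$, and we extend it by this value. For a rectangle $Q=(s,s']\times(t,t']$ with $0\le s<s'\le\infty$ and $0\le t<t'\le\infty$, put
\[
\Delta_QH=H(s,t)-H(s',t)-H(s,t')+H(s',t').
\]
A \emph{grid} $0=s_0<s_1<\dots<s_L=\infty$ has cells $Q_{ij}=(s_{i-1},s_i]\times(s_{j-1},s_j]$ for $1\le i,j\le L$. Define
\[
\kappa=\sup_{\text{grids}}\ \sum_{i,j}\big(\Delta_{Q_{ij}}H\big)_+ .
\]
Without the positive parts the sum telescopes to $1$, so $\kappa\in[1,\infty]$.

\begin{theorem}\label{thm:general}
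Consider any polymer of the form \eqref{eq:Z}.
\begin{enumerate}
\item A game represents the polymer if and only if
\begin{equation}\label{eq:cover}
\PP\big((s,t)\in D\big)=H(s,t)\qquad\text{for all }s,t\ge0 .
\end{equation}
In that case $(T,\alpha)\eqd(\log Z,\alpha')$ as fields. This equality persists if $T$ and $\log Z$ are started from the same finite boundary values on the two axes, independent of the bulk weights.
\item Every game representing the polymer has $\EE K\ge\kappa$. If $\kappa<\infty$, then some game representing it has $\EE K=\kappa$.
\item An LPP model represents the polymer if and only if $\Delta_QH\ge0$ for every rectangle $Q$. That model is then unique in law, with $\PP(U<x,\,V<y)=H(e^{-x},e^{-y})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\Phi(a,b)<c$ if and only if $(e^{a-c},e^{b-c})\in D$. Therefore \eqref{eq:cover} is equivalent to
\begin{equation}\label{eq:local}
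\Phi(a,b)\eqd\log\big(ue^a+ve^b\big)\qquad\text{for all }a,b\in[-\infty,\infty),\text{ not both }-\infty .
\end{equation}
Assume \eqref{eq:local}, and let $a,b$ be finite. Let $\chi$ be a $C^1$ function whose derivative has compact support. Apply $\chi$ to both sides of \eqref{eq:local}, take expectations, and differentiate from the right in $a$. Both sides of \eqref{eq:local} are $1$-Lipschitz in $a$, so dominated convergence gives
\[
\EE\big[\chi'(\Phi(a,b))\,\partial_a^+\Phi(a,b)\big]=\EE\Big[\chi'\big(\log(ue^a+ve^b)\big)\frac{ue^a}{ue^a+ve^b}\Big].
\]
Together with \eqref{eq:local}, this shows that the new value and the new arrow have the same joint law in the two models when the two predecessors have values $a,b$. Now reveal the sites in increasing order of $m+n$. Each site uses fresh randomness, so the two fields are generated by the same sequence of transition kernels. They are thus equal in law, also for common boundary values.

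Conversely, suppose that the game represents the polymer. Let $A$ be the set of $d\in\R$ for which $\Phi(d,0)\eqd\log(ue^d+v)$. Both laws are weakly continuous in $d$, so $A$ is closed. Fix $m,n\ge2$ and compare, in the two models, the conditional law of the vertical increment into $(m,n)$ given the difference of the values at $(m-1,n)$ and $(m,n-1)$. This shows that $\log(Z_{m-1,n}/Z_{m,n-1})\in A$ almost surely, so $A$ contains the support of this variable.

Take a point $(u_0,v_0)\in(0,\infty)^2$ in the support of $(u,v)$. With positive probability, all weights in a finite box are as close as we like to $(u_0,v_0)$. For these constant weights, $Z_{m,n}=\binom{m+n-2}{m-1}u_0^{m-1}v_0^{n-1}$. Hence $A$ contains
\[
\log\frac{(m-1)\,v_0}{(n-1)\,u_0}\qquad\text{for all }m,n\ge2 .
\]
These points are dense, so $A=\R$. Translation gives \eqref{eq:local} for finite $a,b$, and letting $a$ or $b$ tend to $-\infty$ gives the remaining cases.

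(b) Since $D$ is closed under decreasing either coordinate, $\Delta_Q\one_D\le1$. Moreover, $\Delta_Q\one_D$ is positive only when $(s,t)\in D$ while $(s',t),(s,t')\notin D$. In that case any of the $K$ rectangles that contains $(s,t)$ has its corner in $Q$. So $\sum_{i,j}(\Delta_{Q_{ij}}\one_D)_+\le K$ for every grid. Taking expectations and using \eqref{eq:cover} gives $\kappa\le\EE K$.

Now let $\kappa<\infty$. We first build a staircase that satisfies \eqref{eq:cover} at the points of a given grid. Write $h_{ij}=H(s_i,s_j)$ and $\Delta_{ij}=\Delta_{Q_{ij}}H$. To the left, right, top and bottom sides of $Q_{ij}$ assign the nonnegative numbers
\[
\mathsf l=h_{i-1,j-1}-h_{i-1,j},\quad \mathsf r=h_{i,j-1}-h_{ij},\quad \mathsf t=h_{i-1,j}-h_{ij},\quad \mathsf b=h_{i-1,j-1}-h_{i,j-1}.
\]
Adjacent cells assign the same number to their common side, and
\begin{equation}\label{eq:flow}
\mathsf l-\mathsf r=\Delta_{ij}=\mathsf b-\mathsf t .
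\end{equation}
Run a random path through the cells, moving right and down. It starts by entering $Q_{1j}$ from the left with probability $h_{0,j-1}-h_{0j}$; these probabilities sum to $1$. If it enters from the left a cell with $\Delta_{ij}>0$, it turns down with probability $\Delta_{ij}/\mathsf l$. If it enters from the top a cell with $\Delta_{ij}<0$, it turns right with probability $-\Delta_{ij}/\mathsf t$. Otherwise it goes straight. By \eqref{eq:flow} these probabilities are at most $1$.

The numbers on the top boundary of the grid vanish. Induction over the cells, from left to right and from top to bottom, together with \eqref{eq:flow}, shows that each side is crossed with probability equal to its number. In particular the path leaves through the bottom, as the numbers on the right boundary vanish. Put one corner, with finite coordinates, in each cell where the path turns down. There is at least one corner, and their mean number is $\sum_{i,j}(\Delta_{ij})_+\le\kappa$. For $0\le i,j<L$, the point $(s_i,s_j)$ lies in the resulting staircase exactly when the path turns down in some $Q_{i'j'}$ with $i'>i$ and $j'>j$. This happens exactly when the path enters column $i+1$ in a row $j'>j$, an event of probability $\sum_{j'>j}(h_{i,j'-1}-h_{ij'})=h_{ij}$.

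Next take nested grids whose union is dense in $[0,\infty)$. Regard the lists of corners as random elements of the disjoint union of the compact spaces $([0,\infty]^2)^k$, $k\ge1$. Their laws are tight because $\EE K\le\kappa$. Take a subsequential weak limit; it also has $\EE K\le\kappa$. Let $O_{s,t}$ be the open set of lists having a corner with $S^i>s$ and $R^i>t$. Let $C_{s,t}$ be the closed set defined with weak inequalities. Given $s,t\ge0$ and finite grid values $s'>s$, $t'>t$, the portmanteau theorem gives, for the limit law,
\[
\PP(O_{s',t'})\le H(s',t')\le\PP(C_{s',t'})\le\PP(O_{s,t}).
\]
Letting $s'\downarrow s$ and $t'\downarrow t$ yields $\PP(O_{s,t})=H(s,t)$. Delete the corners that have a zero coordinate, which does not affect the events $O_{s,t}$. At least one corner remains because $H(0,0)=1$. All remaining coordinates are finite because $H(s,0)$ and $H(0,s)$ tend to $0$ as $s\to\infty$. We have obtained a menu satisfying \eqref{eq:cover} with $\EE K\le\kappa$, and hence with $\EE K=\kappa$.

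(c) By (b), a representation with $K=1$ exists if and only if $\kappa=1$. Since $\sum_{i,j}\Delta_{ij}=1$ for every grid, this says that no $\Delta_QH$ is negative. The formula for the law of $(U,V)$ is \eqref{eq:cover} with $K=1$.
\end{proof}

For vertex weights the criterion can be solved completely, including the case $\kappa=\infty$. The bounded menus below come from \eqref{eq:second} and from the layering of a unimodal density that Wilson \cite{Wil} introduced for perfect sampling.

\begin{theorem}\label{thm:vertex}
Consider the polymer with vertex weights $w$, and let $\rho=1/w$.
\begin{enumerate}
\item It is represented by a game if and only if $\rho$ has a lower semicontinuous density $f:(0,\infty)\to[0,\infty]$.
\item It is represented by an LPP model if and only if $\rho$ has a nonincreasing density on $(0,\infty)$.
\item Suppose that $\rho$ has a density $f$ that is continuous on $[0,\infty)$, nondecreasing on $[0,r_0]$ and nonincreasing on $[r_0,\infty)$, for some $r_0>0$. Then
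\[
\kappa=r_0f(r_0)+\PP(\rho>r_0),
\]
and the polymer is represented by a game in which $\EE K=\kappa$ and $K$ is bounded by a constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $H(s,t)=\bar F(s+t)$, where $\bar F(r)=\PP(\rho>r)$. First let $\rho$ be uniform on $(p,q)$, with $0\le p<q<\infty$. Put $\ell=q-p$, let $\xi$ be uniform on $(0,1)$, and take the corners
\begin{equation}\label{eq:periodic}
\big((i-\xi)\ell,\ q-(i-\xi)\ell\big)\qquad\text{for all integers $i\ge1$ with }(i-\xi)\ell<q .
\end{equation}
Then $(s,t)\in D$ exactly when the shifted lattice $(\Z-\xi)\ell$ meets the interval $(s,q-t)$. This has probability $\min\{1,(q-s-t)_+/\ell\}=\bar F(s+t)$, so \eqref{eq:cover} holds. This menu has $1\le K\le\lceil q/\ell\rceil$ and $\EE K=q/\ell$. Condition \eqref{eq:cover} is preserved under mixtures. So any mixture of uniform laws for $\rho$ is handled by sampling $(p,q)$ and then using \eqref{eq:periodic}.

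(a) Let $f$ be a lower semicontinuous density. Sample $\rho$, and then sample $\lambda$ uniformly from $(0,f(\rho))$. The set $\{f>\lambda\}$ is open and has finite measure, so its component containing $\rho$ is a bounded interval $(p,q)$. Given $(\lambda,p,q)$, the variable $\rho$ is uniform on $(p,q)$. This is the required mixture.

Conversely, suppose that \eqref{eq:cover} holds. Let $g(s)=\max\{R^i:S^i>s\}$, with $\max\emptyset=0$. Then $g(0)>0$ and $g(s)\eqd(\rho-s)_+$. The event $A_\varepsilon=\{g(0)=g(\varepsilon)\}$ has probability tending to $1$ as $\varepsilon\downarrow0$, because the menu is finite. For $0\le s\le\varepsilon$ and a Borel set $I\subset(0,\infty)$,
\[
\PP\big(A_\varepsilon,\ g(0)+s\in I\big)\le\PP\big(g(s)>0,\ g(s)+s\in I\big)\le\PP(\rho\in I).
\]
Averaging over $s\in[0,\varepsilon]$ shows that the law of $\rho$ dominates the measure with density
\[
f_\varepsilon(r)=\varepsilon^{-1}\,\PP\big(A_\varepsilon,\ r-\varepsilon<g(0)<r\big).
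\]
This density is lower semicontinuous by Fatou's lemma, and has integral $\PP(A_\varepsilon)$. Hence $f=\sup_nf_{1/n}$ is lower semicontinuous, the measure $f(r)\,dr$ is still dominated by the law of $\rho$, and it has mass $1$. The two measures are therefore equal.

(b) If $\bar F$ is convex, then $\Delta_QH\ge0$ for all $Q$. If $\Delta_QH\ge0$ for all squares $Q$, then $\bar F$ is midpoint convex, and being monotone it is convex. Since $\bar F(0+)=1$, convexity is equivalent to the existence of a nonincreasing density. Now apply Theorem \ref{thm:general}(c).

(c) Let $\delta=r_0/N$ and $\pi_k=\PP(k\delta<\rho\le(k+1)\delta)$. In the lattice of mesh $\delta$ there are $k+1$ cells whose lower left vertex has coordinate sum $k\delta$. Each of them has $\Delta_QH=\pi_k-\pi_{k+1}$. For $k\ge N$ the sequence $\pi_k$ is nonincreasing and summable, so
\[
\kappa\ge\sum_{k\ge N}(k+1)(\pi_k-\pi_{k+1})=N\pi_N+\bar F(r_0).
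\]
Letting $N\to\infty$ gives $\kappa\ge r_0f(r_0)+\bar F(r_0)$.

For the other direction let $M=f(r_0)$, and for $0<\lambda<M$ let
\[
p(\lambda)=\inf\{r\ge0:f(r)>\lambda\}<r_0,\qquad q(\lambda)=\sup\{r:f(r)>M-\lambda\}\in(r_0,\infty).
\]
For $0<r\le r_0$ we have $p(\lambda)<r$ if and only if $\lambda<f(r)$. For $r\ge r_0$ we have $r<q(\lambda)$ if and only if $\lambda>M-f(r)$. Thus $f(r)=\int_0^M\one\{p(\lambda)<r<q(\lambda)\}\,d\lambda$. In other words, the law of $\rho$ is the mixture of the uniform laws on $(p(\lambda),q(\lambda))$, where $\lambda$ has density $q(\lambda)-p(\lambda)$. The resulting game has
\[
\EE K=\int_0^Mq(\lambda)\,d\lambda=r_0M+\bar F(r_0),
\]
which proves the formula for $\kappa$. Both $p$ and $q$ are nondecreasing. Put $p_*=p(M/2)$ and $q_*=q(M/2)$. Treating $\lambda\le M/2$ and $\lambda\ge M/2$ separately, we obtain
\begin{equation}\label{eq:Kbound}
K\le\Big\lceil\max\Big(\frac{r_0}{r_0-p_*},\ \frac{q_*}{q_*-r_0}\Big)\Big\rceil .
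\end{equation}
So $K$ is bounded.
\end{proof}

Theorem \ref{thm:vertex} needs no integrable structure. For example, take $w=e^{\eta\omega}$ with $\omega$ standard Gaussian and $\eta>0$. Then $r_0=e^{-\eta^2}$, and
\[
\kappa=\PP(\omega<\eta)+\frac{e^{-\eta^2/2}}{\eta\sqrt{2\pi}} .
\]
So the Gaussian polymer at any positive temperature is represented by a game with boundedly many options, but never by an LPP model. The minimizer has a choice at a given site with probability at most $\kappa-1$, which tends to $0$ as $\eta\to\infty$.

We turn to the solvable polymers. Write $G_c$ for a gamma variable with shape $c$ and scale $1$, and $B_{c,d}$ for a beta variable with parameters $c,d$. We use the conventions $G_0=0$ and $B_{c,0}=1$. For $\gamma,\beta>0$ and $B=B_{\gamma,\beta}$, the four models are
\[
\begin{array}{ll}
\text{log-gamma \cite{Sep}:} & u=v=1/G_\gamma,\\[2pt]
\text{inverse-beta \cite{TLD}:} & (u,v)=\big(1/B,\ (1-B)/B\big),\\[2pt]
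\text{beta \cite{BC}:} & (u,v)=(B,\ 1-B),\\[2pt]
\text{strict-weak \cite{CSS,OO}:} & (u,v)=(G_\gamma,\ 1).
\end{array}
\]

For the first two we will also find games whose randomness is independent from edge to edge. Fix an integer $k\ge1$. Give each horizontal edge a list $X^1\ge\dots\ge X^k$, each vertical edge a list $Y^1\ge\dots\ge Y^k$, and each vertex a weight $W$. All lists and vertex weights are independent, and are identically distributed within each of the three types. Using the two edges that enter $(m,n)$, set
\begin{equation}\label{eq:order}
T_{m,n}=W+\text{the $k$th largest of }\ T_{m-1,n}+X^i,\ \ T_{m,n-1}+Y^j\quad(1\le i,j\le k).
\end{equation}
The $k$th largest number is below $c$ exactly when, for some $i$, at most $i-1$ numbers of the first kind and at most $k-i$ of the second kind are at least $c$. So \eqref{eq:order} is the game with the $k$ options $(W+X^i,\,W+Y^{k+1-i})$. Let $P_1<P_2<\cdots$ and $P'_1<P'_2<\cdots$ be two Poisson processes of rate $1$ on $(0,\infty)$. In part (b) below, the two processes and the gamma and beta variables are independent.

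\begin{theorem}\label{thm:solvable}
Let $\gamma,\beta>0$.
\begin{enumerate}
\item The log-gamma and inverse-beta polymers are represented by LPP models if and only if $\gamma\le1$. For $\gamma>1$ each is represented by a game with bounded $K$ and $\EE K=\kappa$. For the log-gamma polymer with $\gamma>1$, this game has $K\le1+\lceil\sqrt{\gamma-1}\,\rceil$, and
\[
\kappa=\frac{(\gamma-1)^\gamma e^{1-\gamma}}{\Gamma(\gamma)}+\PP(G_\gamma>\gamma-1),
\]
which is asymptotic to $\sqrt{\gamma/(2\pi)}$ as $\gamma\to\infty$.
\item Let $k\ge\gamma$ be an integer and let $W=-\log B_{\gamma,k-\gamma}$. The game \eqref{eq:order} with
\[
X^i=-\log P_i,\qquad Y^j=-\log P'_j
\]
represents the log-gamma polymer. If also $k\le\gamma+\beta$, then the game \eqref{eq:order} with
\[
X^i=\log\frac{P_k+G_{\gamma+\beta-k}}{P_i},\qquad Y^j=\log\frac{G_\beta}{P'_j}
\]
represents the inverse-beta polymer.
\item No game represents the beta polymer or the strict-weak polymer.
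\end{enumerate}
\end{theorem}

\begin{proof}
(a) For the log-gamma polymer, $\rho$ has density $f(r)=r^{\gamma-1}e^{-r}/\Gamma(\gamma)$. This is nonincreasing if and only if $\gamma\le1$. For $\gamma>1$, Theorem \ref{thm:vertex}(c) applies with $r_0=\gamma-1$ and gives the formula for $\kappa$. Its asymptotics follow from Stirling's formula. To bound $K$, let $x=r_0^{-1/2}$. The inequalities $\log(1+x)-x\ge-x^2/2$ and $x/(1+x)-\log(1+x)\ge-x^2/2$ show that $f\ge e^{-1/2}M>M/2$ at both $r_0(1+x)$ and $r_0/(1+x)$. Both ratios in \eqref{eq:Kbound} are therefore at most $(1+x)/x=1+\sqrt{\gamma-1}$.

For the inverse-beta polymer, $su+tv<1$ is equivalent to $(1+t)(1-B)<1-s$. Setting $\rho=-\log(1-B)$, we get $H(s,t)=0$ for $s\ge1$ and
\[
H(s,t)=\PP\big(\rho>-\log(1-s)+\log(1+t)\big)\qquad\text{for }s<1 .
\]
So the map $(S,R)\mapsto(1-e^{-S},e^R-1)$, applied to the corners, turns a game representing the polymer with vertex weights $1/\rho$ into a game representing the inverse-beta polymer. Every game of the second kind arises in this way, because \eqref{eq:cover} forces $\max_iS^i\eqd B<1$. The map does not change $K$. The density of $\rho$ is proportional to $(1-e^{-r})^{\gamma-1}e^{-\beta r}$. It is nonincreasing for $\gamma\le1$. For $\gamma>1$ it is continuous, log-concave and zero at $r=0$. The claims now follow from Theorem \ref{thm:vertex} and Theorem \ref{thm:general}(b).

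(b) Let $A=e^{-W}$, so that $AG_k\eqd G_\gamma$ for an independent $G_k$. For the game \eqref{eq:order}, we have $(s,t)\in D$ exactly when
\begin{equation}\label{eq:count}
\#\{i:Ae^{-X^i}\le s\}+\#\{j:Ae^{-Y^j}\le t\}\le k-1 .
\end{equation}
In the first model, this event is unchanged if we count all the points of the two Poisson processes instead of the first $k$. Given $A$, the total count is then Poisson with mean $(s+t)/A$. So \eqref{eq:count} has probability $\PP(AG_k>s+t)=\PP(G_\gamma>s+t)$, which is \eqref{eq:cover}.

For the second model write $\widetilde H(s,t)=\PP((s,t)\in D)$. Let $c=\gamma+\beta$, and let $\Lambda$ be a gamma variable of shape $c$, independent of everything else. The vector $(P_i/(P_k+G_{c-k}))_{i\le k}$ is independent of its denominator, which is gamma of shape $c$. Hence $(\Lambda e^{-X^i})_{i\le k}\eqd(P_i)_{i\le k}$. Conditioning on $G_\beta$ and repeating the previous computation gives
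\[
\EE\,\widetilde H(s/\Lambda,t)=\PP(G_\gamma>s+tG_\beta),
\]
with $G_\gamma$ and $G_\beta$ independent. On the polymer side, $B\Lambda$ and $(1-B)\Lambda$ are independent gamma variables of shapes $\gamma$ and $\beta$. So
\[
\EE\,H(s/\Lambda,t)=\PP\big(B\Lambda>s+t(1-B)\Lambda\big)=\PP(G_\gamma>s+tG_\beta).
\]
Equating the two and substituting $\Lambda=sy$, we find
\[
\int_0^\infty\big(\widetilde H(1/y,t)-H(1/y,t)\big)\,y^{c-1}e^{-sy}\,dy=0\qquad\text{for all }s>0,\ t\ge0 .
\]
By uniqueness of Laplace transforms, $\widetilde H(\cdot,t)=H(\cdot,t)$ almost everywhere. By right-continuity they agree everywhere.

(c) We use \eqref{eq:local}. A game representing the beta polymer would have $\Phi(0,0)=0$. The function $a\mapsto\Phi(a,0)$ has finitely many linear pieces, each of slope $0$ or $1$. Hence $\PP(\Phi(a,0)\in\{0,a\})\to1$ as $a\downarrow0$. This is impossible, because $0<\log(Be^a+1-B)<a$ for all $a>0$.

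A game representing the strict-weak polymer would have $\min_iV^i=\Phi(-\infty,0)=0$. Then $\Phi(a,0)=0$ whenever $a\le\min_i(V^i-U^i)$, so $\PP(\Phi(a,0)=0)\to1$ as $a\to-\infty$. This is impossible, because $\log(G_\gamma e^a+1)>0$.
\end{proof}

The log-gamma case of Theorem \ref{thm:solvable}(b) with $k=\gamma=1$ is Comets' identity. With $k=1$ and $\gamma<1$, it says that one only has to add independent vertex weights $-\log B_{\gamma,1-\gamma}$ to his Gumbel edge weights.

The inverse-beta case with $k=\gamma=1$ is an LPP model in which all edge weights are independent, with
\begin{equation}\label{eq:explog}
\PP(U\le x)=(1-e^{-x})_+^{\beta},\qquad \PP(V\le y)=(1+e^{-y})^{-\beta}.
\end{equation}
For $\beta=1$ the horizontal weights are exponential, the vertical weights are logistic, and the one-step identity is \eqref{eq:first}. The next result shows that independence of the edge weights singles out these examples within a large class. Call a polymer \emph{comonotone} if $u$ and $v$ are nondecreasing functions of one real random variable. This includes every polymer with vertex weights, and the inverse-beta polymer.

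\begin{theorem}\label{thm:rigid}
A comonotone polymer is represented by an LPP model with independent $U$ and $V$ if and only if it is a log-gamma or inverse-beta polymer with $\gamma=1$, up to multiplying $u$ and $v$ by positive constants and exchanging them.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:general}(c), such a representation exists exactly when $H(s,t)=H(s,0)H(0,t)$. The two models named have $H(s,t)=e^{-s-t}$ and $H(s,t)=(1-s)_+^\beta(1+t)^{-\beta}$, so they qualify.

Conversely, assume that $H$ factorizes. Taking left limits gives
\[
\PP(su+tv\le1)=e^{-I(s)-J(t)},\qquad I(s)=-\log\PP(su\le1),\quad J(t)=-\log\PP(tv\le1).
\]
Let $q_u,q_v$ be the left-continuous quantile functions of $u,v$. For $c>0$ put $f(c)=1/q_u(e^{-c})$ and $g(c)=1/q_v(e^{-c})$. These functions are positive, finite, nondecreasing and right-continuous. By comonotonicity, $su+tv$ has quantile function $sq_u+tq_v$. Hence, for $s,t\ge0$ and $c>0$,
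\begin{equation}\label{eq:lines}
I(s)+J(t)\le c\quad\Longleftrightarrow\quad\frac{s}{f(c)}+\frac{t}{g(c)}\le1 .
\end{equation}
We will deduce that
\begin{equation}\label{eq:functional}
\frac{f(x)}{f(x+y)}+\frac{g(y)}{g(x+y)}=1\qquad\text{for all }x,y>0 .
\end{equation}

Taking $t=0$ or $s=0$ in \eqref{eq:lines} gives $I(f(x))\le x$ and $J(g(y))\le y$. Another use of \eqref{eq:lines} shows that the left side of \eqref{eq:functional} is at most $1$. In particular $f$ and $g$ are strictly increasing, and then \eqref{eq:lines} forces $I(f(x))=x$ and $J(g(y))=y$. Consequently $f(x)/f(c)+g(y)/g(c)>1$ for $0<c<x+y$. Letting $c\uparrow x+y$ proves \eqref{eq:functional} whenever $x+y$ is a continuity point of both $f$ and $g$. For any such point $c$,
\begin{equation}\label{eq:reflect}
f(x)=f(c)\Big(1-\frac{g(c-x)}{g(c)}\Big),\qquad 0<x<c .
\end{equation}
The right side is left-continuous in $x$, so $f$ is continuous on $(0,c)$. The same is true of $g$, and $c$ can be arbitrarily large. Thus \eqref{eq:functional} holds in general, and \eqref{eq:reflect} holds for every $c$.

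The monotone function $g$ is differentiable at some point $y$. Taking $c=x+y$ in \eqref{eq:reflect} shows that $f$ is differentiable at every $x>0$. By symmetry $g$ is differentiable everywhere too, and
\[
f'(x)=g'(y)\,\frac{f(x+y)}{g(x+y)}\qquad\text{for all }x,y>0 .
\]
Since $g'$ is positive somewhere, $f'$ is positive and continuous, and likewise $g'$. Comparing the pairs $(x+h,y)$ and $(x,y+h)$ gives $f'(x+h)/f'(x)=g'(y)/g'(y+h)$ for all $x,y,h>0$. It follows that $f'(x)=c_1e^{-\lambda x}$ and $g'(y)=c_2e^{\lambda y}$ for some $\lambda\in\R$ and $c_1,c_2>0$. Letting $x$ or $y$ tend to $0$ in \eqref{eq:functional} gives $f(0+)=g(0+)=0$.

Finally, $(u,v)\eqd(1/f(E),1/g(E))$ with $E$ exponential of rate $1$. If $\lambda=0$, then $u$ and $v$ are multiples of $1/E$. If $\lambda>0$, they are multiples of $1/B$ and $(1-B)/B$, where $B=1-e^{-\lambda E}\eqd B_{1,1/\lambda}$. If $\lambda<0$, the same holds with $u$ and $v$ exchanged.
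\end{proof}

Known asymptotics for the polymers now pass to the zero temperature models. Let $\Psi=\Gamma'/\Gamma$, and let $F_{\mathrm{GUE}}$ be the GUE Tracy--Widom distribution function. Barraquand, Corwin and Dimitrov \cite[Theorem 1.2]{BCD} proved the limit below for the log-gamma free energy, for every $\gamma>0$, together with its analogue in other directions. The weight at $(1,1)$ is negligible on this scale. Theorem \ref{thm:solvable} therefore extends the corollary in \cite{Cor} to all $\gamma$.

\begin{cor}
Fix $\gamma>0$, and let $T$ be any game representing the log-gamma polymer of shape $\gamma$, such as those in Theorem \ref{thm:solvable}. Then for every $r\in\R$,
\[
\lim_{n\to\infty}\PP\left(\frac{T_{n,n}+2\Psi(\gamma/2)\,n}{(-\Psi''(\gamma/2))^{1/3}\,n^{1/3}}\le r\right)=F_{\mathrm{GUE}}(r).
\]
\end{cor}

The model \eqref{eq:explog} has an explicit limit shape. It is the free energy density of the inverse-beta polymer, which was computed in \cite{TLD,Thi}. We derive it from the stationary estimates of Chaumont and Noack \cite{CN}.

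\begin{cor}\label{cor:shape}
Let $T$ be LPP with independent edge weights distributed as in \eqref{eq:explog}, with $\beta>0$. For $x,y>0$, in probability as $n\to\infty$,
\[
\frac{T_{\lfloor xn\rfloor,\lfloor yn\rfloor}}{n}\longrightarrow\min_{0<\lambda<1}\big\{(x+y)\Psi(\beta+\lambda)-x\Psi(\lambda)-y\Psi(1-\lambda)\big\}.
\]
For exponential and logistic weights, that is for $\beta=1$, the limit equals
\[
\min_{0<\lambda<1}\Big\{\frac{x+y}{\lambda}-\pi y\cot(\pi\lambda)\Big\}.
\]
\end{cor}

\begin{proof}
Fix $\lambda\in(0,1)$. Extend the lattice to $\Z_{\ge0}^2$, with weights \eqref{eq:explog} on all edges entering $\Z_{\geq1}^2$. Give the edges of the horizontal axis independent weights $-\log B_{\lambda,\beta}$, and those of the vertical axis independent weights $\log(G_{\beta+\lambda}/G_{1-\lambda})$. Their means are
\[
e_1(\lambda)=\Psi(\beta+\lambda)-\Psi(\lambda),\qquad e_2(\lambda)=\Psi(\beta+\lambda)-\Psi(1-\lambda),
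\]
and their variances are $-e_1'(\lambda)$ and $e_2'(\lambda)$. Let $T^\lambda$ be the passage time from $(0,0)$ to $(\lfloor xn\rfloor,\lfloor yn\rfloor)$. By Theorem \ref{thm:general}(a), this time and its geodesic have the laws of the free energy and the annealed path of the stationary inverse-beta polymer \cite[(1.5)]{CN}, with $\mu=1$ and $\theta=1-\lambda$ there.

Suppose that $(x,y)$ is proportional to $(e_2'(\lambda),-e_1'(\lambda))$. Then Proposition 1.1 and Theorems 1.2 and 1.5 of \cite{CN} give three facts. The mean of $T^\lambda$ is $\lfloor xn\rfloor e_1(\lambda)+\lfloor yn\rfloor e_2(\lambda)$. Its variance is $O(n^{2/3})$. For large $b$, the geodesic follows an axis for more than $bn^{2/3}$ steps with probability $O(b^{-3})$, uniformly in $n$.

The function $xe_1+ye_2$ tends to $\infty$ at both ends of $(0,1)$, so it has a minimizer $\lambda$. There $xe_1'+ye_2'=0$, which is the required proportionality. Let $\Sigma$ be the sum of the absolute weights of the edges with both endpoints in $\{(i,j):\min(i,j)\le1,\ \max(i,j)\le n^{3/4}\}$. Then $\EE\Sigma=O(n^{3/4})$. With probability tending to $1$, the geodesic leaves the axes within $n^{3/4}$ steps. On that event we may replace its initial part by a straight segment from $(1,1)$. In the other direction, any path from $(1,1)$ extends to a path from $(0,0)$. These two comparisons give $|T^\lambda-T_{\lfloor xn\rfloor,\lfloor yn\rfloor}|\le2\Sigma$, and the limit follows. For $\beta=1$, use $\Psi(1+\lambda)=\Psi(\lambda)+1/\lambda$ and $\Psi(1-\lambda)-\Psi(\lambda)=\pi\cot(\pi\lambda)$.
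\end{proof}

\section{Discussion}

The closest earlier result is Comets' identity in \cite{Cor}. The step from a one-site identity to an identity of fields is the same here as there. The stability of the Gumbel law under maxima had also been used to solve a front model by Brunet and Derrida \cite{BD}, and in its study as LPP on the complete graph by Comets, Quastel and Ram\'irez \cite{CQR}. Zero temperature models are more commonly obtained from polymers as limits, as is done for the inverse-beta polymer in \cite{TLD}. The identities above hold at fixed temperature and on every finite part of the lattice.

Several of our tools are borrowed. The randomly shifted lattice in \eqref{eq:periodic} is the device behind dithered quantization. Pairing the level $\lambda$ on one side of the mode with $M-\lambda$ on the other is taken from Wilson's layered multishift coupler \cite{Wil}; see also \cite{HLLD}. Wilson also noted that his coupler minimizes the expected number of jumps for unimodal laws, a counterpart of the optimality in Theorem \ref{thm:vertex}(c). The link between convexity of $\bar F$ and $\bar F(s+t)$ being a joint survival function is standard in the theory of Archimedean copulas \cite{MN}. The construction on a grid in Theorem \ref{thm:general} is a decomposition of a flow into paths. Theorem \ref{thm:rigid} is in the spirit of the Graf--Sauer theorem on webs of straight lines \cite{GS}, though the proof does not use it. Games on a lattice with random payoffs were studied by Garnier and Ziliotto \cite{GZ} under the name of percolation games. Ko{\l}odziejek, Sorensen and Zeng \cite{KSZ} recently treated polymers and LPP together as lattice recursions, with paths defined directly from the local update. Their aim is stationarity and fluctuation bounds.

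The finiteness of the menus is what gives the theorems their content. With a continuum of options every polymer is a game, realization by realization, because
\[
z_1+z_2=\min_{0<p<1}\max\Big(\frac{z_1}{p},\frac{z_2}{1-p}\Big).
\]
The threshold $\gamma=1$ in Theorem \ref{thm:solvable}(a) also has a short explanation. If an LPP model represents a polymer, then \eqref{eq:local} gives $e^U\eqd u$, $e^V\eqd v$ and $\max(e^U,e^V)\eqd u+v$. Since $\max(e^U,e^V)<e^U+e^V$, this forces $\EE(u+v)=\infty$. For the log-gamma and inverse-beta polymers, the mean is infinite exactly when $\gamma\le1$.

Our examples are related to the multi-edge model of \cite{Cor}, in which each edge is replaced by $N$ parallel edges. For $\beta=N$, the model \eqref{eq:explog} has $N$ exponential edges in each horizontal position and $N$ logistic edges in each vertical one. This multi-edge model is therefore equal in law to a solvable polymer for every finite $N$. Next, the $k$ largest of $N$ independent exponential variables, centered by $\log N$, converge in law to $(-\log P_i)_{i\le k}$. So if the maximum in the exponential multi-edge recursion is replaced by the $k$th largest value, the centered limit as $N\to\infty$ on a fixed box is the log-gamma free energy with $\gamma=k$. We do not address the question in \cite{Cor} of letting $N$ and the box grow together. Our identities also concern one initial condition at a time, and make no claim about joint laws for several starting points.

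Theorem \ref{thm:general} finds the least mean length of a menu, but not the least deterministic bound on its length. For the log-gamma polymer with $\gamma>1$, let $k(\gamma)$ be the smallest $k$ for which some representing game has $K\le k$. Theorems \ref{thm:general} and \ref{thm:solvable} give $\kappa\le k(\gamma)\le1+\lceil\sqrt{\gamma-1}\,\rceil$, so $k(\gamma)$ has order $\sqrt\gamma$.

\begin{question}
Is $k(\gamma)$ asymptotic to $\sqrt{\gamma/(2\pi)}$ as $\gamma\to\infty$?
\end{question}

\end{document}
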